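\documentclass[onecolumn, 10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Known Input Variables in Superposition:\\ Quantum Hints for Goldreich's Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a random Goldreich's generator over a finite alphabet with $n$ inputs and $m=\mu n^{r-1}/u^{r-2}$ outputs, where $r\ge3$, $u=n^\alpha$ and $1/2<\alpha<1$.
If the local function has MDS inverse image of dimension $r-1$, then linear programming or peeling inverts the generator once $\Theta(u)$ input variables are known.
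We ask whether a much shorter hint about the seed can replace these variables.
We show that, for every fixed $\epsilon>0$, a quantum algorithm recovers the seed $\bm{x}$ in polynomial time from the output and $n^\epsilon u^2/n$ copies of the state $n^{-1/2}\sum_j\ket{j,x_j}$.
Measuring a copy would reveal just one variable.
For attackers which know the graph and read a constant number of outputs to predict one input, we prove matching lower bounds: up to factors $n^\epsilon$, the shortest useful hint has $u$ bits if it is classical and $u^2/n$ qubits if it is quantum.
We also show that a classical hint of $o(n/m^{1/r})$ bits, independent of the graph, does not allow any test of degree $o(u^2/n)$ to distinguish the output from uniform.
All results also hold for binary predicates which are $(r-1)$-wise but not $r$-wise independent.
The attack makes two branches of a peeling computation interfere, each of which holds only half of the variables that peeling needs.
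\end{abstract}

\section{Introduction}
In Goldreich's generator~\cite{goldreich}, each output is a fixed function of a constant number of input variables, which are selected by a public bipartite graph.
With a random graph and a suitable function, it is a standard candidate for a pseudorandom generator of polynomial stretch~\cite{mst}, \cite{ow}.
For a binary predicate which is $(r-1)$-wise but not $r$-wise independent, spectral methods invert it in polynomial time from about $n^{r/2}$ outputs, where $n$ is the input length.

Two kinds of general attacks are known for a smaller number $m$ of outputs.
To compare them, write $m=\mu n^{r-1}/u^{r-2}$ with $\mu$ constant and $u\gg\sqrt n$.
The first kind starts from known input variables.
Mori, Koshiba, Watanabe and Yamamoto~\cite{mkwy} studied local functions with MDS inverse image over arbitrary alphabets.
They found the exact value of $\mu$ above which a linear program, or equivalently a peeling algorithm, extends $u$ known variables to linearly many.
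Mori and Watanabe~\cite{mw} showed that it then finds all of them if $m=\omega(n\log n)$.
Guess-and-determine attacks~\cite{cdmrr} use known variables in a similar way.
The second kind uses no known variables and takes time $\exp\{\tilde O(u^2/n)\}$.
It is based on Kikuchi matrices or on the sum-of-squares hierarchy~\cite{wem}, \cite{bhlm}, \cite{sh}.
The known quantum algorithms improve this exponent by a constant factor~\cite{sokb}, \cite{sh}.

The $u$ known variables are a hint about the seed.
In this work, we ask how short a hint can be if it is still to make inversion easy.
The answer depends on whether the hint is classical.
Suppose that each known variable is supplied as the state $n^{-1/2}\sum_j\ket{j,x_j}$ instead of as a random pair $(j,x_j)$.
For the two classes of local functions above, and for $u=n^\alpha$ with $1/2<\alpha<1$, we show that $n^\epsilon u^2/n$ such states suffice for inversion in polynomial time.
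For attackers which read constantly many outputs per predicted variable, we show that the optimal lengths are $u$ bits and $u^2/n$ qubits, up to factors $n^\epsilon$.
For example, if $r=3$ and $m=n^{1.45}$, they are $n^{0.55}$ bits and $n^{0.1}$ qubits.
These lower bounds allow the hint to be any function of the seed and the graph.
We add a lower bound for low-degree tests with classical hints independent of the graph.
All lower bounds are unconditional, but they do not cover all polynomial-time attackers.

The closest earlier phenomenon is the hidden matching problem~\cite{bjk}, in which one phase state reveals the parity of one edge of a matching.
Gavinsky, Kempe, Kerenidis, Raz and de Wolf~\cite{gkkrw} deduced that an extractor can be secure against classical side information and insecure against quantum side information.
See~\cite{swy} for hyperedges, and~\cite{llpy} for a separation of the two kinds of advice relative to a classically accessible oracle.
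We apply this type of interference to the many overlapping derivation trees of the peeling algorithm, and it yields the whole seed.
The exchange of one half of a set of variables for the other half is also the move which defines Kikuchi matrices~\cite{wem}.
In contrast to attacks using superpositions of equations~\cite{gkz}, our graph and outputs are classical.

\section{Goldreich's generators, hints and attackers}
\subsection{Goldreich's generator}
Fix integers $q\ge2$, $k\ge r\ge3$ and $l\ge1$, and a local function $f\colon\Z_q^k\to\Z_q^l$.
The group structure of the alphabet is used only for Fourier analysis.
A graph assigns to every constraint $a\in[m]$ a $k$-tuple $\partial(a)$ of distinct variables in $[n]$.
The generator maps a seed $\bm{x}\in\Z_q^n$ to the outputs $y_a=f(\bm{x}_{\partial(a)})$.
For a set $S$ of constraints, $\partial(S)$ is the set of variables occurring in $S$.

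\subsection{$(r-1)$-wise independence and identifiability}
Let $X=(X_1,\dotsc,X_k)$ be uniform on $\Z_q^k$.
The lower bounds use the first of the following properties, and the attacks use the second.

\begin{definition}[$(r-1)$-wise independence]
The function $f$ is $(r-1)$-wise independent if $f(X)$ remains uniform after conditioning on any $r-1$ of its arguments.
\end{definition}

\begin{definition}[$r$-identifiability]
The function $f$ is $r$-identifiable if, after a reordering of its arguments, the $q$ conditional distributions of $(X_2,\dotsc,X_r,f(X))$ given $X_1=z$, $z\in\Z_q$, are linearly independent.
We always use this ordering.
\end{definition}

\begin{example}\label{ex:both}
The following functions have both properties.
\begin{enumerate}
\item Functions with MDS inverse image of dimension $r-1$~\cite{mkwy}.
This means that any output value and any values of any $r-1$ arguments are consistent with exactly one input.
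The $q$ distributions then have disjoint supports.
The product of $k=r$ elements in a finite group is an example.
\item Binary predicates which are $(r-1)$-wise but not $r$-wise independent, such as $x_1+x_2+x_3+x_4x_5$ for $r=3$.
Such a predicate is correlated with the parity of $r$ arguments.
Hence the two distributions are distinct, and so linearly independent.
\end{enumerate}
\end{example}

\subsection{Hints and attackers}
\begin{definition}[Hints and examples]
A hint of length $L\ge1$ is a string of $L$ bits, or a state of $L$ qubits, which is an arbitrary function of the seed and the graph.
A classical example is a pair $(j,x_j)$ with $j$ uniform in $[n]$.
A quantum example~\cite{bj} is a copy of the state $n^{-1/2}\sum_{j=1}^n\ket{j,x_j}$.
\end{definition}
An example has length $O(\log n)$ and does not depend on the graph.

\begin{definition}[Local attacker]
A $D$-local attacker, $D\ge1$, is given the graph, a hint and an independent uniform target $i\in[n]$.
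It reads at most $D$ outputs, adaptively and not in superposition, and succeeds if it returns $x_i$.
Its computation is otherwise unrestricted, and it may share randomness with the hint.
\end{definition}

\begin{definition}[Low-degree test]
A test of degree $D$ is a real function of a classical hint, the graph and the outputs which, for every fixed hint and graph, is a sum of functions of at most $D$ outputs each.
\end{definition}

\section{Randomly generated Goldreich's generator and main results}
Throughout, $\mu>0$ and $\alpha\in(1/2,1)$ are constants, and
\begin{equation*}
u=n^\alpha,\qquad m=\left\lceil\mu\frac{n^{r-1}}{u^{r-2}}\right\rceil.
\end{equation*}
The tuples $\partial(a)$ and the seed are independent and uniform.
Logarithms are natural, and $n$ is sufficiently large.
The known result for classical known variables is the following.
We quote it for comparison only.

\begin{lemma}[\cite{mkwy}, \cite{mw}]\label{lem:known}
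Let $f$ have MDS inverse image of dimension $r-1$, and let $\mu_{\mathrm c}=\binom kr^{-1}\frac{(r-2)^{r-2}}{r(r-1)^{r-1}}$.
With probability $1-o(1)$, peeling from $\lfloor u\rfloor$ fixed known variables determines the whole seed if $\mu>\mu_{\mathrm c}$, and only $O(u)$ variables if $\mu<\mu_{\mathrm c}$.
\end{lemma}

Our attacks work for every $\mu>0$.

\begin{theorem}\label{thm:invert}
Let $f$ be $r$-identifiable and fix $\epsilon>0$.
There is a polynomial-time quantum algorithm which, given the graph, the outputs and at most $n^\epsilon u^2/n$ quantum examples, returns the seed with probability $1-o(1)$.
\end{theorem}

\begin{theorem}\label{thm:local}
Let $f$ be $r$-identifiable and fix $\epsilon,\delta>0$.
For some constant $D$, there is a $D$-local attacker which succeeds with probability at least $1-\delta$ using at most $n^\epsilon u^2/n$ quantum examples.
There is also one using at most $n^\epsilon u$ classical examples.
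\end{theorem}

No other choice of the hint improves either exponent in Theorem~\ref{thm:local} for the functions in Example~\ref{ex:both}.

\begin{theorem}\label{thm:lower}
Let $f$ be $(r-1)$-wise independent.
Every $D$-local attacker succeeds with probability at most $1/q+o(1)$ in each of the following cases.
\begin{enumerate}
\item[(i)] The hint has $L$ bits, $LD^3\log n=o(u)$ and $D^3=o(u^2/n)$.
\item[(ii)] The hint has $L$ qubits and $LD=o(u^2/n)$.
\end{enumerate}
\end{theorem}

A local attacker cannot add up weak evidence from all outputs, as a spectral method does.
The last theorem deals with such sums.

\begin{theorem}\label{thm:degree}
Let $f$ be $(r-1)$-wise independent, and let the hint be a string of $L=o(n/m^{1/r})$ bits depending only on the seed.
Let $\mathcal P$ be the joint distribution of the hint, the graph and the outputs.
Let $\mathcal Q$ be obtained by replacing the outputs with independent uniform values.
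Then, uniformly over tests $F$ of degree $D=o(u^2/n)$,
\begin{equation*}
|\E_{\mathcal P}F-\E_{\mathcal Q}F|\le o(1)\sqrt{\E_{\mathcal Q}F^2}.
\end{equation*}
\end{theorem}

Since $m=o(n^{r/2})$, Theorem~\ref{thm:degree} always allows $\sqrt n$ bits.
In comparison, when $m=n^{r/2-\eta}$, Theorem~\ref{thm:invert} needs only $n^{2\eta/(r-2)+\epsilon}$ qubits.
This exponent can be made arbitrarily small by taking $\eta$ and $\epsilon$ small.

\begin{remark}
An inversion algorithm with a hint of $L$ qubits gives one with no hint and with $O(2^L)$ times the running time, which succeeds with constant probability.
One runs it repeatedly on the maximally mixed state and checks the answers.
Hence a polynomial improvement on $u^2/n$ in Theorem~\ref{thm:invert} would give a polynomial improvement in the exponent of the general attacks in~\cite{bhlm}, \cite{sh}.
\end{remark}

\section{Peeling algorithms, derivation trees and interference}\label{sec:attack}
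In this section, we prove Theorems~\ref{thm:invert} and~\ref{thm:local}.
The idea is as follows.
A tree of $e$ constraints by which peeling can derive $x_i$ has about $(r-2)e$ leaves, and the graph contains about $(m/n)^e\approx(n/u)^{(r-2)e}$ such trees.
To find one whose leaves are all known, the known variables must have density about $u/n$.
To find one in which every second leaf is known, density $(u/n)^2$ is enough.
We look for the odd leaves in one branch of a superposition and for the even leaves in the other.
Both branches produce almost the same superposition of trees, and their relative phase depends on all leaves.

\subsection{Derivation trees}
\begin{definition}[Template and copies]
The template of depth $d$ has a root variable at level $0$.
Each variable at a level smaller than $d$ is the first argument of one new constraint.
Arguments $2,\dotsc,r$ of this constraint are new variables at the next level, called its children.
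The other $k-r$ arguments are new variables without a level.
The variables at level $d$ are the leaves, numbered $1,\dotsc,(r-1)^d$ from left to right.

A batch is a fixed set of constraints of the random graph.
A copy at $i$ is an injective map $\tau$ of the constraints of the template into the batch, and of its variables into $[n]$, which preserves the argument tuples and maps the root to $i$.
\end{definition}

A set $\Lambda$ of leaves is called $\beta$-sparse if every connected set of $e\ge1$ constraints of the template contains at most $\beta e+1$ elements of $\Lambda$.
Let $g=\lceil(r-1)^d/2\rceil$.
For $j\in[g]$, let $\lambda_{j,0}$ be leaf number $2j-1$ and let $\lambda_{j,1}$ be leaf number $\min\{2j,(r-1)^d\}$.
Put $\Lambda_b=\{\lambda_{1,b},\dotsc,\lambda_{g,b}\}$ for $b=0,1$.
These two sets cover the leaves.
They share the last leaf if $r$ is even, and are disjoint otherwise.

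\begin{lemma}\label{lem:sparse}
The set of all leaves is $(r-2)$-sparse.
The sets $\Lambda_0$ and $\Lambda_1$ are $\frac{r-2}2$-sparse.
\end{lemma}
\begin{proof}
A connected set of $e$ constraints has $(r-1)e$ children, of which $e-1$ are first arguments of constraints in the set.
Call the other $(r-2)e+1$ children terminals, and order them from left to right.
Every leaf in the set is a terminal, which proves the first claim.
If two consecutive terminals are leaves, their numbers are consecutive.
Hence at most $\lceil((r-2)e+1)/2\rceil\le(r-2)e/2+1$ terminals are leaves of a given parity.
It remains to consider $\Lambda_1$ when $r$ is even and the last leaf is a terminal.
It is then the last terminal, and the other $(r-2)e$ terminals include at most $(r-2)e/2$ even leaves.
\end{proof}

The next lemma is proved in Section~\ref{sec:moments}.

\begin{lemma}[Number of matches]\label{lem:count}
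Fix $\beta,\gamma>0$, a depth $d>1/\gamma$ and a $\beta$-sparse set $\Lambda$.
Take a batch of $m'$ constraints and, for each $\lambda\in\Lambda$, an independent list of $B$ independent uniform variables.
A match is a copy $\tau$ at $i$ together with a position in each list, such that the list of $\lambda$ has the entry $\tau(\lambda)$ at that position.
Let $N$ be the number of matches.
If $B\to\infty$, $B\le n$ and
\begin{equation}\label{eq:super}
\frac{m'}n\left(\frac Bn\right)^\beta\ge n^\gamma,
\end{equation}
then $\E[(N/\E N-1)^2]=o(1)$.
\end{lemma}

We may assume $\epsilon<1-\alpha$.
Fix $\gamma=\epsilon/5$ and an integer $d>1/\gamma$, and let $B=\lceil n^{\epsilon/2}u^2/n\rceil$.
We use $K=O(\log n)$ disjoint batches of size $m'=\lfloor m/K\rfloor$.
For $\beta=(r-2)/2$, the left side of~\eqref{eq:super} is $\Omega(n^{\epsilon/4}/\log n)$.
Thus Lemma~\ref{lem:count} applies to $\Lambda_0$ and to $\Lambda_1$.

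\subsection{One trial}
A trial for the target $i$ uses one batch and $gB$ quantum examples.
Let $\Sigma=[n]\times\Z_q$ and $\zeta=\exp\{2\pi\sqrt{-1}/q\}$.
The Fourier transform on the second register turns an example into $(qn)^{-1/2}\sum_{(v,s)\in\Sigma}\zeta^{sx_v}\ket{v,s}$.
Arrange the transformed examples in $g$ lists of length $B$.
Their joint state is
\begin{equation*}
\ket\Phi=|\Omega|^{-1/2}\sum_{w\in\Omega}\varphi(w)\ket w,\qquad\Omega=(\Sigma^B)^g,
\end{equation*}
where $\varphi(w)$ is the product of $\zeta^{sx_v}$ over all entries $(v,s)$ of $w$.

Let $\mathcal E$ be the set of all tuples $\xi=(\tau,\bm s,\bm p,w')$, where $\tau$ is a copy at $i$ in the batch, $\bm s=(s_{j,b})\in\Z_q^{[g]\times\{0,1\}}$, $\bm p\in[B]^g$ and $w'\in(\Sigma^{B-1})^g$.
For $b\in\{0,1\}$, define $\pi_b(\xi)\in\Omega$ by inserting the entry $(\tau(\lambda_{j,b}),s_{j,b})$ into the $j$-th list of $w'$ at position $p_j$, for each $j$.
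Define an isometry by
\begin{equation*}
V_b\ket w=|\pi_b^{-1}(w)|^{-1/2}\sum_{\xi\in\pi_b^{-1}(w)}\ket\xi,
\end{equation*}
with $V_b\ket w=\ket{\mathrm{fail},w}$ if the preimage is empty.
This is the map from vertices to edges used in quantum walks~\cite{szegedy}.

The map $V_b$ depends only on the batch and on $i$, and it can be implemented in polynomial time.
Indeed, the template has constant size, so the triples $(\tau,\bm s,\bm p)$ compatible with $w$ can be listed in polynomial time.
We prepare their uniform superposition and uncompute the list.
We then erase from $w$ the entries at the positions $\bm p$, which is reversible because $\tau$ and $\bm s$ determine them.
We ignore gate approximation errors, whose total can be made smaller than any inverse polynomial.

The trial has the following steps.
\begin{enumerate}
\item Add a control qubit and prepare $(\ket0V_0\ket\Phi+\ket1V_1\ket\Phi)/\sqrt2$.
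\item Measure the second register. If the result is a failure, record this and stop. Otherwise, let the result be $(\tau,\bm s,\bm p,w')$.
\item Measure the control qubit in the Pauli $X$ basis or the Pauli $Y$ basis, chosen uniformly.
\item Read the outputs of the constraints of $\tau$. Record these values, $\bm s$, the basis and the result of step 3.
\end{enumerate}
The record belongs to a finite set which does not depend on $n$.
Call a seed balanced if each symbol occurs $n/q\pm n^{2/3}$ times.
A uniform seed is balanced with probability $1-o(1)$.

\begin{lemma}\label{lem:trial}
Let $f$ be $r$-identifiable.
There are pairwise distinct distributions $P_z$, $z\in\Z_q$, independent of $n$, with the following property.
Uniformly over balanced seeds and targets $i$, the distribution of the record, over the random batch and the measurements, is within total variation distance $o(1)$ of $P_{x_i}$.
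\end{lemma}
\begin{proof}
Let $N_b(w)$ be the number of matches for $\Lambda_b$ and the lists of variables in $w$.
Then $|\pi_b^{-1}(w)|=q^gN_b(w)$, because a match determines all of $\xi$ except for the $s_{j,1-b}$.
Let $Z_b=N_b/\E N_b$, where the expectation is over the batch and a uniform $w$.
By Lemma~\ref{lem:count}, $\E(Z_b-1)^2=o(1)$.
In particular, a copy exists with probability $1-o(1)$.
For a batch containing a copy, put
\begin{equation*}
\ket{\Psi_b}=|\mathcal E|^{-1/2}\sum_{\xi\in\mathcal E}\varphi(\pi_b(\xi))\ket\xi.
\end{equation*}
Grouping the terms by $\pi_b(\xi)$ gives
\begin{equation*}
\sqrt{\E_wZ_b}\,\ket{\Psi_b}=|\Omega|^{-1/2}\sum_w\varphi(w)\sqrt{Z_b(w)}\,V_b\ket w.
\end{equation*}
The squared distance from this vector to $V_b\ket\Phi$ is $\E_w(\sqrt{Z_b}-1)^2\le\E_w(Z_b-1)^2$.
Normalizing a vector at most doubles its distance from a unit vector.
Hence
\begin{equation*}
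\bigl\|V_b\ket\Phi-\ket{\Psi_b}\bigr\|\le2\sqrt{\E_w(Z_b-1)^2}.
\end{equation*}
The right side does not depend on the seed, and its expectation over the batch is $o(1)$.
At a cost of $o(1)$ in total variation, we may therefore replace the state in step 1 by $(\ket0\ket{\Psi_0}+\ket1\ket{\Psi_1})/\sqrt2$.

After this replacement, step 2 gives a uniform copy $\tau$ and an independent uniform $\bm s$.
The phase contributed by $w'$ is the same in both branches.
Up to a global phase, the control qubit is left in the state
\begin{equation}\label{eq:phase}
\frac{\ket0+\zeta^\theta\ket1}{\sqrt2},\qquad
\theta=\sum_{j=1}^g\left(s_{j,1}x_{\tau(\lambda_{j,1})}-s_{j,0}x_{\tau(\lambda_{j,0})}\right).
\end{equation}
The distribution of the batch is invariant under permutations of $[n]$ fixing $i$.
So the non-root variables of $\tau$ form a uniform tuple of distinct elements of $[n]\setminus\{i\}$.
Since the seed is balanced, their values are within $o(1)$ of being independent and uniform.
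Define $P_z$ as the distribution of the record when these values are exactly independent and uniform and the root has value $z$.

It remains to show that the $P_z$ are distinct.
Regard a channel as a linear map on signed measures.
Compositions and tensor products of injective linear maps are injective.
The channel $W$ from $X_1$ to $(X_2,\dotsc,X_r,f(X))$ is injective by assumption.
Let $W_d$ be the channel from the root value to all leaf values and outputs of the template of depth $d$.
Then $W_0=\mathrm{id}$ and $W_d=(W_{d-1}^{\otimes(r-1)}\otimes\mathrm{id})\circ W$, so $W_d$ is injective.
Let $R$ be the channel from the leaf values to $\bm s$, the basis and the result of step 3.
The mean results in the two bases are the real and imaginary parts of $\zeta^\theta$.
As $\bm s$ varies, $\theta$ in~\eqref{eq:phase} runs through all linear forms in the leaf values.
Thus a signed measure in the kernel of $R$ has no nonzero Fourier coefficient, and $R$ is injective.
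The $P_z$ are the images of distinct point masses under the injective map $(R\otimes\mathrm{id})\circ W_d$.
\end{proof}

\subsection{Prediction and inversion}
\begin{proof}[Proof of Theorem~\ref{thm:local}]
Run $K$ trials with disjoint batches and separate examples.
Return a symbol $z$ for which $P_z$ is closest to the empirical distribution of the records.
For a fixed balanced seed and a fixed target, the records are independent and identically distributed.
By Lemma~\ref{lem:trial} and Hoeffding's inequality, the error probability over the graph and the measurements is at most
\begin{equation}\label{eq:error}
C\exp\{-K/C\}
\end{equation}
for a constant $C$.
Choose a constant $K$ making this at most $\delta/2$.
The attacker reads $O(1)$ outputs and uses $KgB\le n^\epsilon u^2/n$ examples.

For classical examples, apply Lemma~\ref{lem:count} to the set of all leaves, with $\beta=r-2$ and $B=\lceil n^{\epsilon/2}u\rceil$.
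A trial selects a uniform match, which exists with probability $1-o(1)$, and records its leaf values and outputs.
By the same symmetry as above, the record is within $o(1)$ of the output of $W_d$ on input $x_i$.
The rest of the argument is unchanged.
\end{proof}

To recover all variables, we reuse the same examples for every target, as in~\cite{aaronson}.

\begin{proof}[Proof of Theorem~\ref{thm:invert}]
Fix a balanced seed, and choose $K=O(\log n)$ so that~\eqref{eq:error} is at most $n^{-4}$.
We still have $KgB\le n^\epsilon u^2/n$.
The graph and all outputs are now available as classical data.
By deferring measurements, the predictor for target $i$ becomes a polynomial-size unitary circuit $U_i$ on the examples and some ancillas, followed by a measurement of the answer.
For $i=1,\dotsc,n$, apply $U_i$, measure the answer and apply $U_i^{-1}$.

Let $\ket\Xi$ be the initial state, including all ancillas.
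Let $\Pi_i$ be the projector onto the answer $x_i$, conjugated by $U_i$, and put $\epsilon_i=\|(1-\Pi_i)\ket\Xi\|^2$.
From the identity
\begin{equation*}
1-\Pi_n\dotsm\Pi_1=\sum_{i=1}^n\Pi_n\dotsm\Pi_{i+1}(1-\Pi_i),
\end{equation*}
all answers are correct with probability $\|\Pi_n\dotsm\Pi_1\ket\Xi\|^2\ge1-2\sum_i\sqrt{\epsilon_i}$.
The expectation of $\epsilon_i$ over the graph is at most $n^{-4}$.
Hence the success probability is at least $1-2/n$.
\end{proof}

\section{Closed sets and local attackers}
In this section, $f$ is $(r-1)$-wise independent, and we prove Theorem~\ref{thm:lower}.
In both cases we remove the hint by considering many targets at once, which is a standard method for advice; see~\cite{cglq}.
The closed sets below are of the kind used for sum-of-squares lower bounds in~\cite{kmow}.

\subsection{Closed sets}
\begin{definition}[Closed set]
For $J\subseteq[n]$, a set $S$ of constraints is $J$-closed if every $a\in S$ has at least $r$ variables which belong to $J\cup\partial(S\setminus\{a\})$.
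\end{definition}
A union of $J$-closed sets is $J$-closed.

\begin{lemma}\label{lem:indep}
Fix the graph, a set $S$ of constraints, a set $J$ of variables and $i\notin J$.
If $i$ occurs in no $(J\cup\{i\})$-closed subset of $S$, then $x_i$ is independent of $(\bm x_J,\bm y_S)$.
\end{lemma}
\begin{proof}
We use induction on $|S|$.
If $S$ is $(J\cup\{i\})$-closed, then $i\notin\partial(S)$ and the claim is clear.
Otherwise, some $a\in S$ has at most $r-1$ variables in $J\cup\{i\}\cup\partial(S\setminus\{a\})$.
Then $y_a$ is uniform and independent of $(x_i,\bm x_J,\bm y_{S\setminus\{a\}})$, so we may delete $a$.
\end{proof}

We count closed sets as follows.
Fix $J$ and a set of $e$ constraints, and reveal their $ke$ arguments one at a time.
An argument is \emph{known} if it lies in $J$.
It is \emph{repeated} if it lies outside $J$ and equals an earlier argument.
Otherwise it is \emph{new}.
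There are at most $3^{ke}$ patterns of these types.
A given pattern with $b$ known and $c$ repeated arguments has probability at most
\begin{equation}\label{eq:pattern}
\left(\frac{2|J|}n\right)^b\left(\frac{2ke}n\right)^c.
\end{equation}
This remains true if all occurrences of one specified variable $i\notin J$ are counted as repeated.
Note that a variable outside $J$ which occurs $j\ge2$ times gives at least $j-1\ge j/2$ repeated arguments.

\subsection{Lower bound for classical hints}
We say that $J$ exposes $i$ if $i\in J$, or if $i$ occurs in a $(J\cup\{i\})$-closed set of at most $D$ constraints.

\begin{lemma}\label{lem:expose}
Suppose that $D^3=o(u^2/n)$ and $D^2\log n=o(u)$.
There is a constant $\eta>0$ such that, with probability $1-o(1)$, every set of at most $\eta u/(D^2\log n)$ variables exposes at most $u$ variables.
\end{lemma}
\begin{proof}
For a small constant $\eta_1\in(0,1)$, put
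\begin{equation*}
U=\frac{\eta_1u}D,\qquad\sigma=\frac{2U}n,\qquad T=\left\lfloor\frac U{2kD}\right\rfloor.
\end{equation*}
The assumptions give $T\to\infty$ and $2kD/n\le\sigma^2\le1$.

Fix $J'$ with $|J'|\le U$ and $i\notin J'$.
A witness for $(i,J')$ is a nonempty $(J'\cup\{i\})$-closed set of at most $D$ constraints, each of which is connected to $i$ within the set through variables outside $J'$.
If a subset of $J'$ exposes $i$, then a witness exists: keep those constraints of the closed set which are connected to $i$ in this way.

Consider a witness with $e$ constraints, and count the occurrences of $i$ as repeated.
Suppose it has $v$ new arguments.
Its incidence graph outside $J'$ is connected and has $e+v+1$ vertices and $v+c$ edges, so $c\ge e$.
Closedness gives $b+2c\ge re+1$, since $i$ occurs at least once and each of its occurrences is counted twice in $2c$.
Thus~\eqref{eq:pattern} is at most
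\begin{equation*}
(2ke/n)^e\sigma^{b+2(c-e)}\le(2ke/n)^e\sigma^{(r-2)e+1}.
\end{equation*}
Using $\binom me\le(3m/e)^e$, the expected number of witnesses is at most
\begin{equation}\label{eq:witness}
\sigma\sum_{e\ge1}\left(6k3^k\,\frac mn\,\sigma^{r-2}\right)^e
=O\left(\frac{\sigma\eta_1}D\right)=O\left(\frac{\eta_1T}n\right).
\end{equation}
The implied constants do not depend on $\eta_1$ when it is small.
Choose $\eta_1$ so that~\eqref{eq:witness} is at most $T/(9n)$.

Now fix $J$ with $|J|\le T/(2\log n)$, and suppose that it exposes more than $U$ variables.
Let $J_0=J$.
For $j=1,\dotsc,T$, let $i_j$ be the smallest variable outside $J_{j-1}$ exposed by $J$.
Let $S_j$ be a witness for $(i_j,J_{j-1})$, and put $J_j=J_{j-1}\cup\partial(S_j)$.
This is possible because $|J_j|\le|J|+kDT\le U$.
The $i_j$ are increasing.
The $S_j$ are disjoint, since every constraint in $S_j$ has a variable outside $J_{j-1}$.

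Disjoint sets of constraints have independent arguments.
For fixed $i_1<\dotsb<i_T$, we can therefore apply~\eqref{eq:witness} to each $S_j$ conditionally on the arguments of the earlier sets.
The probability that any such sequence exists is at most $\binom nT(T/(9n))^T\le3^{-T}$.
There are at most $(n+1)^{T/(2\log n)}\le\exp\{T\}$ choices of $J$, so the union bound proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Fix a graph with the property in Lemma~\ref{lem:expose}.
By averaging, we may assume that the attacker is deterministic.
Let $A_h(\bm x)$ be the fraction of targets answered correctly when the attacker is given the fixed string $h\in\{0,1\}^L$.
Let
\begin{equation*}
t=\left\lfloor\frac{\eta u}{(kD+1)D^2\log n}\right\rfloor,
\end{equation*}
so that $L/t\to0$.

Run the attacker with the fixed string $h$ on $t$ independent uniform targets.
After each run, reveal the value of the target and of all variables of the constraints which were read.
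The revealed set $J$ always has size at most $t(kD+1)$.
The history is determined by the previous targets and $\bm x_J$, so the other variables remain independent and uniform.
The next target is exposed by $J$ with probability at most $u/n$.
Suppose that it is not exposed.
Each path of the attacker's decision tree is an event determined by at most $D$ outputs.
By Lemma~\ref{lem:indep}, the answer is correct with conditional probability $1/q$.
It follows that $\E A_h(\bm x)^t\le(1/q+u/n)^t$.
For any hint, the success probability is therefore at most
\begin{equation*}
\E\max_hA_h(\bm x)\le\Bigl(\sum_h\E A_h(\bm x)^t\Bigr)^{1/t}\le2^{L/t}\left(\frac1q+\frac un\right)=\frac1q+o(1).\qedhere
\end{equation*}
\end{proof}

\subsection{Lower bound for quantum hints}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Fix any shared randomness.
For a given graph, the attacker is described by positive operators $M_{i,z}(\bm y)$ on the hint, with $\sum_zM_{i,z}(\bm y)=I$, where $z$ is the answer for target $i$.
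Summing over the possible sequences of reads shows that each matrix entry is a sum of functions of at most $D$ outputs.
Put
\begin{equation*}
M_i=\sum_z\left(\mathbb I\{x_i=z\}-\frac1q\right)M_{i,z}(\bm y)=M_{i,x_i}(\bm y)-\frac Iq,\qquad M=\frac1n\sum_{i=1}^nM_i.
\end{equation*}
Let $t=2L$.
For any hint, the success probability is at most $1/q+\E\|M\|\le1/q+(\E\tr M^t)^{1/t}$.

Expand $\tr M^t$ as the average of $\tr(M_{i_1}\dotsm M_{i_t})$ over uniform $i_1,\dotsc,i_t$.
Each of these traces has absolute value at most $2^L$.
Let $J=\{i_1,\dotsc,i_t\}$, and call a target single if it appears exactly once in the sequence.
The trace is a sum of terms of the form
\begin{equation*}
F(\bm y_S)\prod_{j=1}^t\left(\mathbb I\{x_{i_j}=z_j\}-\frac1q\right),\qquad|S|\le Dt.
\end{equation*}
By Lemma~\ref{lem:indep}, such a term has mean zero over the seed unless every single target occurs in a $J$-closed subset of $S$.
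Taking the union of these subsets, the trace has mean zero unless some $J$-closed set of at most $Dt$ constraints contains all single targets.

If there are fewer than $t/2$ single targets, at least $t/4$ targets repeat an earlier one.
This has probability at most $2^t(t/n)^{t/4}$.
Otherwise, consider a $J$-closed set of $e\le Dt$ constraints containing all single targets.
Its pattern has $b\ge t/2$ and $b+2c\ge re$.
In particular $|J|\le t\le2ke$, so~\eqref{eq:pattern} is at most $(4ke/n)^{b+c}\le(4ke/n)^{re/2+t/4}$.
The probability over the graph that such a set exists is at most
\begin{equation*}
\left(\frac{4kDt}n\right)^{t/4}\sum_{e=1}^{Dt}\left[\frac{3^{k+1}m}e\left(\frac{4ke}n\right)^{r/2}\right]^e\le\left(\frac{4kDt}n\right)^{t/4},
\end{equation*}
because the bracket is $O((en/u^2)^{(r-2)/2})=o(1)$.
Altogether, $\E\tr M^t\le2^{L+1}(16kDt/n)^{t/4}$.
The success probability is thus at most $1/q+O((DL/n)^{1/4})=1/q+o(1)$.
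\end{proof}

\section{Calculation of the moments}\label{sec:moments}
\subsection{Second moment of the number of matches}
\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $\Delta=m'/n$ and $\rho=B/n$, so that $\rho\le1$ and $\Delta\ge\Delta\rho^\beta\ge n^\gamma$.
Let the template have $E$ constraints, and hence $(k-1)E$ non-root variables.
A candidate is a choice of distinct images for these constraints and variables, together with a position in each list.
There are $(1+o(1))m'^En^{(k-1)E}B^{|\Lambda|}$ candidates.
Each is a match with probability $(1+o(1))n^{-kE-|\Lambda|}$.
Hence $\E N=(1+o(1))\Delta^E\rho^{|\Lambda|}$.

It suffices to show that $\E[N\mid\mathcal M]\le(1+o(1))\E N$, where $\mathcal M$ is the event that a fixed candidate is a match.
Classify a second candidate by two sets.
The set $A$ consists of the template constraints which it maps to constraints used by the first candidate.
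The set $\Gamma\subseteq\Lambda$ consists of the leaves for which both candidates use the same position.
Candidates with $A=\Gamma=\emptyset$ are matches independently of $\mathcal M$, and contribute at most $\E N$.

There are $O(1)$ other choices of $(A,\Gamma)$.
For one of them, consider the forest in the template formed by the root, the leaves in $\Gamma$, and the constraints in $A$ with all their variables.
Let $e=|A|$, and let $c$ be the number of components not containing the root.
The forest has $(k-1)e+c$ non-root variables.
Given $\mathcal M$, there are $O(1)$ choices for the images of $A$, and each of them forces the images of all these variables.
The contribution of $(A,\Gamma)$ is therefore
\begin{equation*}
O\left((m'/n^k)^{E-e}\,n^{(k-1)(E-e)-c}\,\rho^{|\Lambda|-|\Gamma|}\right)
=O\left(\Delta^{-e}\rho^{-|\Gamma|}n^{-c}\right)\E N.
\end{equation*}
The quantity $\Delta^{-e}\rho^{-|\Gamma|}n^{-c}$ is a product over components.
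A component with $e'\ge0$ constraints has at most $\beta e'+1$ leaves in $\Gamma$.
There are three cases.
\begin{itemize}
\item If it does not contain the root, its factor is at most $(\Delta\rho^\beta)^{-e'}/(\rho n)\le1/B=o(1)$.
\item If it contains the root and a leaf in $\Gamma$, then $e'\ge d$. Its factor is at most $n^{-\gamma d}/\rho\le n^{1-\gamma d}=o(1)$.
\item If it contains the root and no leaf in $\Gamma$, its factor is $\Delta^{-e'}$. This is $1$ for the isolated root and $o(1)$ otherwise.
\end{itemize}
Since the forest is not just the root, the product is $o(1)$.
\end{proof}

\subsection{Moments for low-degree tests}
As in~\cite{gkkrw}, we control a classical hint by hypercontractivity.
For $\phi\colon\Z_q^n\to\mathbb R$, let $\phi^{=T}$ be the part of its Fourier expansion consisting of characters with support $T$.
Norms are taken under the uniform distribution.
The general hypercontractivity theorem~\cite[Ch.~10]{odonnell} gives
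\begin{equation}\label{eq:hyper}
\sum_{T\subseteq[n]}\lambda^{|T|}\|\phi^{=T}\|_2^2\le\|\phi\|_{1+q\lambda}^2\qquad\text{for }0\le\lambda\le\frac1{2q}.
\end{equation}

\begin{lemma}\label{lem:overlap}
Let $h$ be a hint of $L$ bits depending only on the uniform seed $\bm x$.
Let $\bm x'$ be an independent sample from the conditional distribution of the seed given $h$.
Let $\delta$ be the largest of $n^{-1/2}$ and the numbers $|n^{-1}\sum_j\zeta^{sx_j+s'x'_j}|$ for $(s,s')\ne(0,0)$.
There is a constant $C$, depending only on $q$, such that $\E\delta^t\le(C(L/n+\sqrt{t/n}))^t$ for all $t\ge1$.
\end{lemma}
\begin{proof}
Suppose $s,s'\ne0$.
Let $K(z,z')$ be the real or imaginary part of $\pm\zeta^{sz+s'z'}$, and put $Y=\sum_jK(x_j,x_j')$.
As an operator on $L^2(\Z_q)$, the kernel $K$ has norm at most $1$, and both it and its transpose annihilate constants.
Let $p_h$ be the probability of $h$, and let $\phi_h$ be the density of the seed given $h$, which is an indicator function divided by $p_h$.
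For $0\le\lambda\le1/(2q)$, inequality~\eqref{eq:hyper} gives
\begin{equation*}
\E\Bigl[\prod_j(1+\lambda K(x_j,x'_j))\Bigm|h\Bigr]
=\sum_T\lambda^{|T|}\langle\phi_h^{=T},K^{\otimes T}\phi_h^{=T}\rangle
\le\|\phi_h\|_{1+q\lambda}^2\le p_h^{-2q\lambda}.
\end{equation*}
We have $\E p_h^{-1}\le2^L$, and $\exp\{v\}\le(1+v)\exp\{v^2\}$ for $|v|\le1/2$.
With Jensen's inequality, these give $\E\exp\{\lambda Y\}\le\exp\{\lambda^2n+2q\lambda L\}$.
Taking $\lambda=v/(2qn)$ yields
\begin{equation*}
\Pr(Y>2qL+v)\le\exp\{-v^2/(4qn)\}
\end{equation*}
for $0\le v\le n$, and the bound is trivial for $v>n$.
If exactly one of $s,s'$ is zero, the same bound follows from Hoeffding's inequality, since each of $\bm x$ and $\bm x'$ is uniform.
A union bound over the $O(q^2)$ kernels and integration of the tail prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Let $G$ denote the graph.
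Let $\chi$ range over the nontrivial characters of $(\Z_q^l)^m$ which involve at most $D$ outputs.
Expand $F$ in characters for each $(h,G)$.
By the Cauchy--Schwarz inequality, it suffices to show that
\begin{equation}\label{eq:ldlr}
\E\sum_\chi\bigl|\E[\chi(\bm y)\mid h,G]\bigr|^2=\sum_{e=1}^D\binom me\E\bigl[\kappa(\bm x,\bm x')^e\bigr]
\end{equation}
is $o(1)$.
Here $\bm x'$ is as in Lemma~\ref{lem:overlap}, and $\kappa(\bm x,\bm x')=q^l\Pr_I(f(\bm x_I)=f(\bm x'_I))-1$ for a uniform tuple $I$ of $k$ distinct variables.
The equality holds because the graph is independent of $(\bm x,\bm x')$.

The function $q^l\mathbb I\{f(\bm z)=f(\bm z')\}-1$ is the sum of $\psi(f(\bm z))\overline{\psi(f(\bm z'))}$ over the nontrivial characters $\psi$ of $\Z_q^l$.
By $(r-1)$-wise independence, it is a fixed linear combination of products $\prod_{j=1}^k\zeta^{s_jz_j+s'_jz'_j}$ with at least $r$ nontrivial factors.
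We average such a product over $I$ by inclusion--exclusion over the partitions of $[k]$.
A partition with $k-j$ blocks has at most $2j$ elements outside singleton blocks.
It contributes $O(n^{-j}\delta^{\max\{r-2j,0\}})=O(\delta^r)$.
Thus $|\kappa|=O(\delta^r)$.
By Lemma~\ref{lem:overlap}, there is a constant $C'$ such that~\eqref{eq:ldlr} is at most
\begin{equation*}
\sum_{e=1}^D\left[C'\,\frac me\left(\left(\frac Ln\right)^r+\left(\frac en\right)^{r/2}\right)\right]^e.
\end{equation*}
The bracket is $O(m(L/n)^r+(Dn/u^2)^{(r-2)/2})=o(1)$ uniformly in $e$, which proves the theorem.
\end{proof}

\section{Conclusion and discussion}
For the local functions in Example~\ref{ex:both}, the $u$ known variables of the linear programming attack can be replaced by $n^\epsilon u^2/n$ quantum examples, and inversion remains possible in polynomial time.
For local attackers, this exponent is optimal, and no classical hint improves the exponent of $u$.
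Hence an estimate of leakage resilience obtained from peeling or from guess-and-determine attacks need not remain valid when the leakage is quantum.

Our attack is asymptotic: the degree of its running time grows as $\epsilon$ decreases, and we have not found a threshold constant like $\mu_{\mathrm c}$ in Lemma~\ref{lem:known}.
It would be interesting to know whether one exists for $\Theta(u^2/n)$ quantum examples.
It also remains open whether a hardness assumption without leakage implies that polynomial-time attackers need classical hints of length $u^{1-o(1)}$.
Such a result would have to exclude linear local functions, which Gaussian elimination inverts without any hint.

\end{document}
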